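# Deep ReLU Neural Tangent Kernels: a short route to the depth limit and to stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** St-Arnaud, Carvalho and Farnadi state a stability theorem for the predictor of a deep, infinitely wide ReLU network. We give a self-contained proof, after two necessary corrections: the kernel entries approach $1/4$ at rate $(\log L)/L$ rather than $1/L$, and the depth $L$ must be at least three. The kernel asymptotics follow from one convex combination, and the eigenspace estimate from one eigenvector equation. We also prove the $O(n)$ bound on the projection operator, which the original argument leaves unproved. It holds in the stronger form $O(\sqrt n)$, for every dataset and every stopping time.

## 1 Introduction

An infinitely wide network trained by gradient flow performs regression with its neural tangent kernel (NTK) (Jacot et al., 2018). For ReLU networks, the normalized kernel tends to $1/4$ at every pair of distinct inputs as the depth grows. Theorem 3 of St-Arnaud, Carvalho and Farnadi (2025), hereafter SCF, describes the predictor on the way to this limit. It gives a rate for the kernel entries, an approximation for separated data, a stability bound for clustered data, and a condition for non-triviality.

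Our first contribution is a simpler proof of the depth estimates. We compare the kernel with the reciprocal of the angle between two hidden representations. Each layer replaces their difference by an average of that difference and a bounded number, so the difference stays bounded. This replaces the fixed-point lemma, the Stolz–Cesàro argument and the product expansions of SCF. We also dispense with the eigenvalue bound that they import from the theory of spherical harmonics.

Our second contribution concerns clustered data. The argument of SCF bounds the projection operator by $t\sqrt n$, but their hypothesis on the stopping time $t$ does not bound $t$ in terms of the dataset size $n$. We close this gap by bounding each interpolation weight by a constant. This step is longer than the paragraph it replaces, and we know of no earlier proof of it.

## 2 Related work

### 2.1 Role of depth

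The limit $1/4$ appears in Xiao et al. (2020) and Huang et al. (2020). Hayou et al. (2019) obtain the rate $(\log L)/L$. The closest work is Terjék and González-Sánchez (2025), who compare the kernel with an inverse cosine distance and derive spectral bounds. That comparison is their idea, and their estimates already yield the constant $3/8$ in Theorem 1. Their proof uses full power series, digamma estimates and separate inductions for the two sides. Working with the angle itself reduces this to one identity and one telescoping sum.

### 2.2 Role of separation

Karhadkar et al. (2024) bound the smallest eigenvalue for separated data through the hemisphere transform. We use the more elementary device of diagonally dominant entrywise powers, as in Nguyen et al. (2021). Our eigenvector computation is the rank-one case of the argument of Davis and Kahan (1970). The $\sqrt t$ bound below is a standard early stopping estimate (see Yao et al., 2007).

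Bounded interpolation weights are known for quasi-uniform points (Hangelbroek et al., 2010). For arbitrary points, we borrow from Mayboroda and Maz'ya (2009) the idea of testing an equation against its solution divided by the distance to a point. Singularity analysis of the NTK is due to Chen and Xu (2021), who found the leading terms in Lemma 5.

### 2.3 Road map

Sections 3 and 4 fix the setting. Section 5 states the results, compares them with the statement of SCF, and proves them. Appendix A proves a lemma that is needed only for clustered data.

## 3 Notation

The dataset $X$ consists of $n\ge2$ distinct points $x_1,\dots,x_n\in S^{n_0-1}$, where $n_0\ge2$. Its separation is
$$\delta=1-\max_{i\ne j}x_i^\top x_j\in(0,2].$$
Vector norms are Euclidean and matrix norms are operator norms. The positive constants $c,C$, and those implicit in $O(\cdot)$, are absolute unless stated otherwise. Products and powers of kernels are entrywise. We write $A\succeq0$ when $A$ is positive semidefinite, a property that these products preserve by the Schur product theorem.

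## 4 Background on the NTK

Define $h:[-1,1]\to[0,1]$ by
$$h(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad\text{so that}\qquad h'(\cos\theta)=1-\frac\theta\pi .$$
It is strictly increasing and convex, with $h(-1)=0$, $h(0)=1/\pi$ and $h(1)=1$. In particular, $h(z)\le(1+z)/2$.

The normalized NTK of a bias-free ReLU network of depth $L$ is $\bar\Theta^{(L)}_\infty(x,x')=\kappa_L(x^\top x')$, where $\rho^{(1)}(z)=\kappa_1(z)=z$ and
$$\rho^{(l+1)}=h(\rho^{(l)}),\qquad (l+1)\kappa_{l+1}=h'(\rho^{(l)})\,l\kappa_l+\rho^{(l+1)}\tag{1}$$
(Cho and Saul, 2009; Jacot et al., 2018). With $\theta_l=\arccos\rho^{(l)}$, this unrolls to
$$\kappa_L=\frac1L\sum_{l=1}^L\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}\pi\Big).\tag{2}$$
Since $h'(z)=\frac12+\frac1\pi\arcsin z$, the Taylor coefficients of each of $h'$, $h$ and $\kappa_L$ are nonnegative and sum to one.

Let $K=\kappa_L(XX^\top)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $k_x=\kappa_L(Xx)$. Gradient flow on the squared loss with target $f^*$ gives
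$$f_t(x)=f_0(x)+w_t(x)^\top\big(f^*(X)-f_0(X)\big),\qquad w_t(x)=(I_n-e^{-tK})K^{-1}k_x .$$
The *projection operator induced by $x$* is $-w_t(x)^\top$. We put $M=\max_i|f^*(x_i)-f_0(x_i)|$.

The predictor $\hat f_t$ uses $\hat K=\frac14\mathbf 1_n\mathbf 1_n^\top+\frac34I_n$ in place of $K$. Our proof applies whether $k_x$ is kept or is also replaced by its limit. Finally, $P_S^{(L)}$ and $P_S$ are the projections onto the eigenvectors of $K$ and $\hat K$ with indices in $S$.

## 5 Kernel and predictor at large depth

**Theorem 1 (Convergence of the kernel).** *For all $L\ge1$ and $z\in[-1,1)$,*
$$\Big|\kappa_L(z)-\frac14-\frac{3\log L}{8L}\Big|\le\frac{C}{L\sqrt{1-z}} .$$

**Theorem 2 (Stability of the predictor).** *Let $L\ge3$. Then $K$ is invertible, and the following hold for all $x\in S^{n_0-1}$ and $t\in(0,\infty]$.*

*a) For $S=\{1\}$ and $S=\{2,\dots,n\}$,*
$$\|P_S^{(L)}-P_S\|\le\frac{C}{L\sqrt\delta},\qquad\text{and}\qquad|f_t(x)-\hat f_t(x)|\le\frac{CMn}{\sqrt\delta}.$$

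*b) With a constant $C_{L,n_0}$ depending only on $L$ and $n_0$,*
$$\|w_t(x)\|\le\min\big\{\sqrt t,\ \lambda_n^{-1/2},\ C_{L,n_0}\sqrt n\big\}.$$

*c) We have $w_t(x)\neq0$, and there is a spherical cap of radius $c/L$ all of whose points $x'$ satisfy*
$$\|w_t(x)-w_t(x')\|\ge c\,(1-e^{-tn})/n .$$
*If $L\le\Lambda/\sqrt{1-\rho^{(2)}(x_i^\top x_j)}$ for some $i\neq j$, the radius is at least $c\|x_i-x_j\|/(2\Lambda)$.*

We now compare these statements with the four assertions of SCF.

First, SCF assert that the entries of $k_x-\frac14\mathbf 1_n$ have order $1/L$. **This assertion is false**: by Theorem 1, each entry is asymptotic to $(3\log L)/(8L)$ when $x\notin X$. The logarithm comes from a remainder that they discard in their recurrence.

Second, part a) is their case a), with the same rates. The logarithmic term is common to all off-diagonal entries, so it does not move the eigenvectors.

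Third, their case b) asserts $\|w_t(x)\|\in O(n)$ as $n$ grows, for a network of depth $L$, fixed $n_0$ and $t\in o(1/\lambda_n)$. Part b) gives $O(\sqrt n)$ for every $t$.

Finally, SCF do not define "non-trivial", but their proof seeks a lower bound on $\|w_t(x)-w_t(x')\|$. Part c) provides one, and their depth condition makes it hold on a cap at least comparable to the data spacing. For the limiting kernel, by contrast, $w_t$ is constant outside $X$.

**Remark (The condition $L\ge3$ is necessary).** For $L\le2$ the odd part of $\kappa_L$ is linear, so $n_0+1$ antipodal pairs make $K$ singular.

At $L=2$, case b) fails even for invertible $K$. On the circle, take $n-2$ points within distance $n^{-3}$ of $(1,0)$, add the antipodes of two of them, and let $x=(0,1)$. A null vector of $K$ is annihilated by the kernel $z$ and by every even power of $z$. The high even powers force it to be odd and supported on the two pairs, and then $z$ forces it to vanish. Subtracting antipodal rows of $Kw_\infty=k_x$ gives $X^\top w_\infty=x$, so $\|w_\infty\|\ge n^{5/2}$. For $t=1/(n\lambda_n)$ we get $\|w_t\|\ge(1-e^{-1/n})\|w_\infty\|\ge n^{3/2}/2$.

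### 5.1 Auxiliary results and definitions

For $z\in[-1,1)$, put $u_l=3\pi/\theta_l\in[3,\infty)$. In this variable, $h'(\rho^{(l)})=1-3/u_l$ exactly.

**Lemma 1 (One layer).** *The sequence $u_l$ increases, and*
$$u_{l+1}=u_l+1+\frac{3}{2u_l}+O(u_l^{-2}),\qquad cl\le u_l\le u_1+Cl .$$

*Proof.* The definition of $h$ says that
$$\int_{\theta_{l+1}}^{\theta_l}\sin s\,ds=\frac1\pi\int_0^{\theta_l}s\sin s\,ds ,$$
so $\theta_{l+1}<\theta_l$. For small $\theta_l$, insert $\sin s=s(1+O(\theta_l^2))$ on both sides to get $\theta_l^2-\theta_{l+1}^2=\frac{2}{3\pi}\theta_l^3+O(\theta_l^5)$. Equivalently,
$$u_{l+1}=u_l\big(1-2/u_l+O(u_l^{-3})\big)^{-1/2}.$$
The binomial series gives the expansion for large $u_l$, and continuity extends it to $u_l\ge3$. The increment $u_{l+1}-u_l$ is a positive continuous function of $u_l\in[3,\infty)$ with limit $1$, so it lies between two positive constants. ∎

**Lemma 2 (Width of the peak).** *There is $c_0\in(0,1]$ such that, for $L\ge2$ and $\theta\in[0,\pi]$,*
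$$c_0\min\{1,L\theta\}\le1-\kappa_L(\cos\theta)\le L\theta .$$

*Proof.* Assume $\theta>0$. Each term of (2) is a product of at most $L$ numbers in $[-1,1]$, each within $\theta$ of $1$. This gives the upper bound. At least a third of the terms have $l\le L/2$, and each of these is at most $(1-3/u_L)^{L/2}\le e^{-L/u_L}$. By Lemma 1, $L/u_L\ge c\min\{1,L\theta\}$, which gives the lower bound. ∎

**Lemma 3 (Smallest eigenvalue).** *For $L\ge3$, we have $\lambda_n\ge c\min\{1,\,L^2\delta/\log(2n)\}$.*

*Proof.* Put $\ell=L-1$ and $N=2\log(2n)/\delta$. Write $\kappa_\ell(z)=\sum a_mz^m$ and $\tau=\sum_{m\ge N}a_m$.

The matrix $H=h(XX^\top)$ has unit diagonal, and its other entries lie in $[0,1-\delta/2]$. For $m\ge N$, the off-diagonal entries of its $m$th entrywise power are at most $1/(2n)$, so that power is $\succeq\frac12I_n$. Dropping the positive semidefinite term $l=1$ from (2) gives
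$$LK\succeq\ell\,\kappa_\ell(H)\succeq\tfrac12\ell\tau I_n .$$
For $\theta=c_0\min\{1/\ell,\ell/N\}$, Lemma 2 yields
$$c_0\ell\theta\le\sum_ma_m(1-\cos^m\theta)\le\tfrac12N\theta^2+\tau\le\tfrac12c_0\ell\theta+\tau .$$
Hence $\tau\ge\frac12c_0^2\min\{1,\ell^2/N\}$. ∎

The next lemma is used only for the third bound in b). A *measure* is a finitely supported real function on the sphere, and $\mathbf e_p$ is the unit mass at $p$. For a kernel $A$, let $A[\nu,\sigma]=\sum_{y,y'}\nu_y\sigma_{y'}A(y,y')$ and $A[\sigma]=A[\sigma,\sigma]$. Write $k(y,y')=\kappa_L(y^\top y')$. To a measure $\mu$ we attach
$$U(y)=k[\mathbf e_y,\mu],\qquad J(p)=\sum_{y\ne p}\mu_y\,\frac{U(y)-U(p)}{\|y-p\|}.$$

**Lemma 4 (Weighted positivity).** *Let $L\ge3$, $p\in S^{n_0-1}$ and $k[\mu]\le1$. With constants depending only on $L$ and $n_0$:*

*(i) $J(p)+J(-p)\ge c\mu_p^2-C$.*

*(ii) If $\mu_y=0$ whenever $0<\|y-p\|<D$, then $\big|\sum_{y\ne p}\mu_y/\|y-p\|\big|\le CD^{-3/2}k[\mu]^{1/2}$.*

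The proof is in Appendix A.

### 5.2 Proof of Theorem 1

Let $g_l=4l\kappa_l-u_l$. By (1) and Lemma 1,
$$g_{l+1}=\Big(1-\frac3{u_l}\Big)g_l+(u_l+1-u_{l+1})-4(1-\cos\theta_{l+1})=\Big(1-\frac3{u_l}\Big)g_l+\frac3{u_l}\,O(1).$$
This is a convex combination, so $|g_L|\le\max\{|g_1|,C\}=O(u_1)$.

Lemma 1 also gives $\log(u_{l+1}/u_l)=1/u_l+O(u_l^{-2})$. Thus $u_l-\frac32\log u_l$ changes by $1+O(l^{-2})$ at step $l$. Summing, and using $c\le u_L/L\le u_1+C$, we find
$$4L\kappa_L=u_L+g_L=L+\tfrac32\log L+O(u_1).$$
Finally, $u_1\le C/\sqrt{1-z}$, because $1-z\le\theta_1^2/2$. ∎

### 5.3 Proof of Theorem 2

Lemma 3 shows that $K$ is invertible. The Gram matrix of $x_1,\dots,x_n,x$ is positive semidefinite, so $k_x^\top K^{-1}k_x\le1$. Therefore
$$\|w_t(x)\|^2\le\max_i\frac{(1-e^{-t\lambda_i})^2}{\lambda_i}\le\min\Big\{t,\frac1{\lambda_n}\Big\}.\tag{3}$$

**Proof of a).** Put $\gamma=\frac14+\frac{3\log L}{8L}$ and $\varepsilon=C/(L\sqrt\delta)$. By Theorem 1,
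$$K=(1-\gamma)I_n+\gamma\mathbf 1_n\mathbf 1_n^\top+R,\qquad\|R\|\le n\varepsilon .$$
Two orthogonal projections differ by at most $1$ in norm, so we may assume $\varepsilon\le1/8$. Testing $K$ on $\mathbf 1_n$ then gives $\lambda_1-(1-\gamma)\ge n/8$. Let $v$ be a unit eigenvector for $\lambda_1$, and let $\Pi$ project onto $\mathbf 1_n^\perp$. Applying $\Pi$ to $Kv=\lambda_1v$ gives
$$\big(\lambda_1-(1-\gamma)\big)\Pi v=\Pi Rv,\qquad\text{so}\qquad\|\Pi v\|\le8\varepsilon .$$
The number $\|\Pi v\|$ is the sine of the angle between $v$ and $\mathbf 1_n$. It equals $\|P_S^{(L)}-P_S\|$ for both choices of $S$.

Next, (3) and Lemma 3 give $|f_t(x)-f_0(x)|\le M\sqrt{n/\lambda_n}\le CMn/\sqrt\delta$. Since $\hat K\succeq\frac34I_n$ and kernel values lie in $[-1,1]$, we also have $|\hat f_t(x)-f_0(x)|\le\frac43Mn$. ∎

**Proof of b).** The first two bounds are (3). For the third, constants may depend on $L$ and $n_0$. As $\|I_n-e^{-tK}\|\le1$, it suffices to bound each coordinate of $K^{-1}k_x$ by a constant. Denote these coordinates by $w^X_p(x)$, for $p\in X$. In the feature space of $k$, they are the coefficients of the orthogonal projection of $x$ onto the span of $X$. They equal $0$ or $1$ if $x\in X$, so assume $D=\min_i\|x-x_i\|>0$.

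Take $\mu=\mathbf e_x-\sum_{p\in X}w_p^X(x)\mathbf e_p$. Then $U$ vanishes on $X$, and $U(x)=k[\mu]$ is the squared error of the projection. Comparing with the zero vector and with the nearest data point, Lemma 2 gives $0\le U(x)\le\min\{1,CD\}$. Hence, using Lemma 4(ii) for the second estimate,
$$J(q)=\frac{U(x)}{\|x-q\|}\le C\quad(q\in X),\qquad|J(x)|\le C\,U(x)^{3/2}D^{-3/2}\le C .$$
By Lemma 4(i), $|w^X_p(x)|\le C$ whenever $-p\in X\cup\{x\}$.

Otherwise, let $Y=X\cup\{-p\}$. Projecting first onto the span of $Y$ gives
$$w_p^X(x)=w_p^Y(x)+w_{-p}^Y(x)\,w_p^X(-p).$$
All three weights on the right fall under the case just treated. ∎

**Proof of c).** The eigenvalues of $(I_n-e^{-tK})K^{-1}$ are $\int_0^te^{-s\lambda_i}ds\ge(1-e^{-tn})/n$, because $\lambda_i\le\operatorname{tr}K=n$. It therefore suffices to show that $k_x\ne0$ and that $\|k_x-k_{x'}\|\ge c$ on a cap.

We have $2\kappa_2=2h-\sqrt{1-z^2}/\pi>-1/\pi$ and $\rho^{(3)}\ge1/\pi$. By (1), $\kappa_L>0$ for $L\ge3$, so $k_x\neq0$.

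Consider the caps of angular radius $c_0/(2L)$ around $x_1$ and $-x_1$. By Lemma 2, $\kappa_L(x_1^\top x')$ is at least $1-c_0/2$ on the first and at most $1-c_0$ on the second. Throughout one of them, it differs from $\kappa_L(x_1^\top x)$ by at least $c_0/4$. The last assertion follows from $1-h(x_i^\top x_j)\ge\|x_i-x_j\|^2/4$. ∎

### 5.4 Theoretical implications

The third bound in b) concerns a given depth, and we do not claim that its constant is uniform in $L$. When the depth is scaled with the data, the second bound applies. The experiments of SCF take $L=\max_{i\ne j}(1-h(x_i^\top x_j))^{-1/2}$, which is at least $\delta^{-1/2}$. For any $L\ge\max\{3,\delta^{-1/2}\}$, Lemma 3 and (3) give
$$\|w_t(x)\|\le C\sqrt{\log(2n)}$$
at all times and in every dimension.

## 6 Conclusion

With the corrected entrywise rate and $L\ge3$, every part of the stability theorem of SCF holds. The depth estimates all come from the one-layer expansion in Lemma 1. Stability on clustered data comes from the conical singularity of the kernel, and it requires no early stopping.

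## Appendix A. Additional lemma and proof of Lemma 4

Here $L\ge3$, and constants may depend on $L$ and $n_0$. We use Darboux's theorem in the following form (Flajolet and Sedgewick, 2009, Theorem VI.5). *Suppose a function is analytic at every point of the closed unit disc except $\pm1$, and near $\pm1$ is a convergent power series in $\sqrt{1\mp z}$ with no linear term. Then its $m$th Taylor coefficient is $O(m^{-5/2})$.*

**Lemma 5 (Shape of the kernel).** *There are $\alpha>|\beta|$ such that*
$$\kappa_L(z)=\sum_ma_mz^m=-\alpha\sqrt{2-2z}-\beta\sqrt{2+2z}+\sum_mb_mz^m ,$$
*with $a_m\ge c(m+1)^{-3/2}$ and $|b_m|\le C(m+1)^{-5/2}$.*

*Proof.* By the series for $z\arcsin z$ and $h(0)>0$, the even coefficients of $2\kappa_2=zh'+h$ are at least $c(m+1)^{-3/2}$. Each later step of (1) multiplies by a series with positive constant and linear coefficients, and all coefficients involved are nonnegative. This gives the bound on every $a_m$.

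The functions $h$ and $h'$ are analytic on the closed disc except at $\pm1$, where they are power series in $\sqrt{1\mp z}$. The same holds for $\kappa_L$, by induction in (1):

- If $|z|\le1$ and $z\ne1$, then $|h(z)|<1$, because $h=\frac1\pi+\frac z2+\cdots$ has nonnegative coefficients summing to one. Later layers therefore meet no singularity.
- Near $z=1$, put $s=\sqrt{1-z}$. Then $1-h=s^2(1+O(s))$, so $\sqrt{1-h}$ is a power series in $s$ without constant term, and the local series can be composed.

Choose $\alpha$ and $\beta$ to match the two linear terms. Darboux's theorem then bounds $b_m$. Finally, $a_m=(\alpha+(-1)^m\beta)\eta_m+b_m$ for $m\ge1$, where the coefficients $\eta_m$ of $-\sqrt{2-2z}$ are positive and of order $m^{-3/2}$. The lower bound on $a_m$ forces $\alpha\pm\beta>0$. ∎

**Proof of Lemma 4.** Consider the following functions of two points $y,y'$ of the sphere:
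$$z=y^\top y',\qquad d=\|y-y'\|,\qquad r=\|y-p\|,\qquad r'=\|y'-p\|,$$
$$G=(y-p)^\top(y'-p),\qquad B=r+r'-d,\qquad T=(r+r')B .$$
The kernels $G$, $B$ and $T$ vanish when either argument is $p$. Squaring and cubing $d=r+r'-B$, and using $d^2=r^2+r'^2-2G$, gives
$$T=\tfrac12B^2+rr'+G,\qquad d^3-r^3-r'^3=3(r+r')\big(\tfrac12B^2-G\big)-B^3.\tag{4}$$

Comparing Taylor coefficients in $z$ shows that $0\preceq2-d\preceq Ck$. The Schur complement of $2-d$ at $p$ is $B-\frac12rr'$. Hence $B\succeq\frac12rr'\succeq0$, and $T\succeq0$ by (4).

Let $\sigma$ be a measure with total mass $\bar\sigma$. Then $a_0\bar\sigma^2\le k[\sigma]$ and $B[\sigma]=(2-d)[\sigma-\bar\sigma\mathbf e_p]\le Ck[\sigma]$. Moreover, $T[\sigma]=2B[r\sigma,\sigma]$ and $B[r\sigma]=(rr'B)[\sigma]\le2B^2[\sigma]\le4T[\sigma]$. By Cauchy–Schwarz,
$$T[\sigma]\le16B[\sigma]\le Ck[\sigma].\tag{5}$$

*(i)* For either sign, set
$$\sigma_y=\mu_y\pm\mu_{-y},\qquad\nu=\sum_{y\ne p}\sigma_y\frac{\mathbf e_y-\mathbf e_p}{\|y-p\|},\qquad Q=T[\nu].$$
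Then $k[\sigma]\le4$, so $\bar\sigma$ and $T[\sigma]$ are bounded. The measure $\nu$ has mass zero, and $r\nu=\sigma$ away from $p$. The first identity in (4) gives $Q\ge(rr')[\nu]=(\bar\sigma-\sigma_p)^2$. Since $B[\nu,\sigma]=Q/2$, we obtain
$$-d[\nu,\sigma]=\tfrac12Q-(\bar\sigma-\sigma_p)\bar\sigma\ge\tfrac12Q-C\sqrt Q .\tag{6}$$

Next, $z[\nu]=G[\nu]\le Q$. The second identity in (4) and Cauchy–Schwarz give
$$d^3[\nu]\le6\big(\tfrac12B^2-G\big)[\nu,\sigma]\le6\sqrt{Q\,T[\sigma]}\le C\sqrt Q .$$
For $m\ge1$, the $m$th coefficient of $d^3+5z=(2-2z)^{3/2}+5z$ is at least $c|b_m|$, and so is $a_m$. Constant terms vanish against $\nu$. Another application of Cauchy–Schwarz yields
$$\Big|\sum_mb_m\,z^m[\nu,\sigma]\Big|\le C\sqrt{(d^3+5z)[\nu]\;k[\sigma]}\le C(1+\sqrt Q).\tag{7}$$

By the parity of $\sigma$, the kernel $\|y+y'\|$ acts on it as $\pm d$. Lemma 5, (6) and (7) now give
$$k[\nu,\sigma]\ge\tfrac12(\alpha\pm\beta)Q-C(1+\sqrt Q)\ge c\sigma_p^2-C .$$
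Add these inequalities for the two signs. The left sides sum to $2J(p)+2J(-p)$, and the two values of $\sigma_p^2$ sum to at least $2\mu_p^2$.

*(ii)* By rotation invariance and scaling, $\|\xi\|=c\int_{\mathbb R^{n_0}}(1-\cos\omega^\top\xi)\|\omega\|^{-n_0-1}d\omega$. Therefore
$$B[\mu]=c\int\Big|\sum_y\mu_y\big(e^{i\omega^\top(y-p)}-1\big)\Big|^2\|\omega\|^{-n_0-1}d\omega .$$
Fix a smooth function $\phi$ supported in $[\frac12,1]$ with integral one. For $s>0$, Fourier inversion gives $\phi(\|\xi\|/s)=\int\psi_s(\omega)(e^{i\omega^\top\xi}-1)\,d\omega$, where $\psi_s$ is a Schwartz function. By scaling, $\int|\psi_s|^2\|\omega\|^{n_0+1}d\omega=C/s$. Cauchy–Schwarz and (5) then show that
$$\Big|\sum_y\mu_y\,\phi(\|y-p\|/s)\Big|\le Cs^{-1/2}k[\mu]^{1/2}.$$
Since $1/r=\int_D^\infty\phi(r/s)s^{-2}ds$ for $r\ge D$, integrating this bound against $s^{-2}ds$ over $[D,\infty)$ proves (ii). ∎
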